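# Unknown inputs and lost samples: Existence of a dead-beat observer is decidable but not elementary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a discrete-time linear time-invariant plant with $n$ states and $p$ outputs, with unknown inputs in both the state and the output equation. At each time one scalar output sample is lost, in an arbitrary but known position. We prove that, for rational matrices, the existence of a dead-beat unknown-input observer is decidable and TOWER-complete. Hence no algorithm decides it in a time bounded by a fixed number of nested exponentials. The lower bound also holds for asymptotic observers, and when the plant is given through noise-free data. If a dead-beat observer exists, one exists that settles within $n$ steps when there are no losses, and within $n(n+1)/2$ steps when there are no unknown inputs. When both are present, the least settling time is at most a tower of $n$ exponentials in base $2p$, and for some plants it is at least a tower of twos whose height is of order $n^{1/6}$. As a byproduct, pathwise observability of switched linear systems is TOWER-complete, already for two modes with invertible state matrices.

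## I. Introduction

Estimating the state of a plant driven by unmeasured signals is a classical problem. For linear time-invariant (LTI) plants, the existence of an unknown-input observer (UIO) is decided by rank conditions [1], [2]. Dead-beat observers, whose estimate becomes exact after finitely many steps, are equally well understood, also in Willems' behavioral setting [3]. More recently, observers have been designed directly from data [4]–[6]. In particular, Disarò and Valcher [7] used projections and inclusions of behaviors to characterize, from a model or from data, when a UIO exists for a plant whose disturbance enters both equations. They suggested that their approach could be carried over to more complex settings.

In [7] every output sample reaches the observer. Over a network this is rarely so, and one would like a necessary and sufficient condition that tolerates losses. We consider a very mild loss model: at each time, one scalar sample is missing.

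A plant with losses is a switched system, and the closest earlier work belongs to that area. Without unknown inputs, observability along all switching paths, called *pathwise observability*, is decidable [8], [9]. So is observability of an LTI plant whose losses are generated by an automaton [10]. The bound of [9] on the length of the paths to be inspected is extremely large. To the best of our knowledge, it was not known whether an elementary bound exists. With unknown inputs, dead-beat observers for parameter-varying systems were studied in [11]. Dead-beat stability of a *given* switched error system can be tested in polynomial time [12]. For a fixed set of attacked sensors, state reconstruction is NP-hard [13]. Non-elementary lower bounds are known for related questions on *polynomial* dynamics [14].

This paper shows that they already occur for linear plants. The results are the following.

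- For every switched linear system with unknown inputs and known mode, the existence of a dead-beat UIO is equivalent to a finite test, and periodic switching signals are decisive (Theorem 4).
- There are LTI plants of order $O(k^6)$, losing one sample per step, that admit a dead-beat UIO without delay, although every such observer needs a tower of $k$ twos to settle (Theorem 10). Losses alone, or unknown inputs alone, cause at most quadratic settling times (Proposition 5).
- For rational matrices, existence of a dead-beat UIO is TOWER-complete, and existence of an asymptotic UIO is TOWER-hard (Theorem 11). So the conditions of [1], [2], [7] have no counterpart under losses that is both exact and checkable in elementary time.
- TOWER-completeness also holds for pathwise observability, for dead-beat estimation with unknown inputs and one moving sensor attack, and for the data-driven version of the problem (Corollaries 12 and 13, Theorem 14).

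Several ingredients are borrowed. The induction on ranks follows a standard pattern from the theory of matrix semigroups [15]. Building long loops out of shorter ones goes back to Stockmeyer and Lipton [16], [17], and numbers are stored as ratios of registers in [18]. The encoding of Post's problem by linear maps and equality tests is that of [19], [20]. The specific difficulty here is that a plant has no prescribed initial state. Our loops must terminate from *every* nonzero real vector, while using only homogeneous linear equations as tests.

Section II states the problem, and Section III collects some facts about linear relations. Section IV gives the existence conditions. Section V constructs the plants from which Section VI derives the lower bounds. Section VII treats the data-driven case. Examples and conclusions are in Sections VIII and IX.

**Notation.** For integers $h\le k$, we write $[h,k]=\{h,\dots,k\}$. The $i$-th canonical vector is $e_i$, and $\|\cdot\|$ is the Euclidean norm. We set $\mathrm{tow}(0)=1$ and $\mathrm{tow}(k+1)=2^{\mathrm{tow}(k)}$. A bound is *elementary* if it is dominated by a fixed number of nested exponentials. TOWER is the class of problems decidable in time $\mathrm{tow}(f(\ell))$, where $\ell$ is the input length and $f$ is elementary. Hardness refers to many-one reductions computable in elementary time. A TOWER-hard problem cannot be decided in elementary time [21].

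## II. Problem formulation

Consider the plant

$$x(t+1)=Ax(t)+Bu(t)+Ed(t),\qquad y(t)=Cx(t)+Du(t)+Fd(t),\tag{1}$$

where $t\in\mathbb Z_+$, with state $x(t)\in\mathbb R^n$, known input $u(t)\in\mathbb R^m$, unknown input $d(t)\in\mathbb R^r$ and output $y(t)\in\mathbb R^p$, $p\ge2$. Let $\Pi_i$ be the matrix that deletes the $i$-th entry of a vector. At time $t$ the observer receives $u(t)$, an arbitrary index $s(t)\in[1,p]$, and $\Pi_{s(t)}y(t)$. We call this a *lossy plant*. Allowing steps without a loss would change nothing, since the observer can discard a sample.

A lossy plant is a special case, with $M=p$, of the switched system

$$\begin{aligned}x(t+1)&=A_{s(t)}x(t)+B_{s(t)}u(t)+E_{s(t)}d(t),\\ \bar y(t)&=C_{s(t)}x(t)+D_{s(t)}u(t)+F_{s(t)}d(t),\end{aligned}\tag{2}$$

whose mode $s(t)\in[1,M]$ is arbitrary and is known at time $t$.

**Definition 1.** An *estimator with delay* $L\in\mathbb Z_+$ for (2) is any family of maps that produce $\hat x(t)$ from the values of $(s,u,\bar y)$ on $[0,t+L]$. It is

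- a *UIO* if $x(t)-\hat x(t)\to0$ for all $x(0)$, $u$, $d$ and $s$;
- a *dead-beat UIO with settling time* $W$ if $\hat x(t)=x(t)$ for all $t\ge W$ and all $x(0)$, $u$, $d$ and $s$.

Neither linearity nor finite order is required, so the lower bounds below apply to every observer structure.

**Problem 1.** Decide whether a given system (2), and in particular a given lossy plant, admits a dead-beat UIO. Determine how large its least settling time can be.

## III. Some basic notions about linear relations

A *linear relation* is a subspace $R\subseteq U\times V$, where $U$ and $V$ are finite-dimensional real vector spaces. Its projections on $U$ and $V$ are $\operatorname{dom}R$ and $\operatorname{im}R$. We also set

$$\ker R=\{x:(x,0)\in R\},\qquad \operatorname{mul}R=\{x':(0,x')\in R\}.$$

The relation induces an isomorphism between $\operatorname{dom}R/\ker R$ and $\operatorname{im}R/\operatorname{mul}R$. Their common dimension is the *rank* of $R$. We compose from left to right: $(x,x'')\in RR'$ if $(x,x')\in R$ and $(x',x'')\in R'$ for some $x'$. Four facts will be used.

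**(F1)** The rank of $RR'$ exceeds neither that of $R$ nor that of $R'$. Indeed, $\operatorname{dom}(RR')\subseteq\operatorname{dom}R$ and $\ker(RR')\supseteq\ker R$, and symmetrically for $R'$.

**(F2)** If $R$ has rank $k$, then $R=PQ$, where $P\subseteq U\times\mathbb R^k$ is the graph of a linear map defined on $\operatorname{dom}R$. Take the quotient map $\pi$ by $\ker R$, and $Q=\{(\pi x,x'):(x,x')\in R\}$.

**(F3)** A relation of rank $k$ in $\mathbb R^k\times\mathbb R^k$ is the graph of an invertible matrix.

**(F4)** If $R$ has rank zero and $(x,x')\in R$, then $(x,0)\in R$ and $(0,x')\in R$.

## IV. Behavioral approach to the existence of a dead-beat UIO

With mode $i$ of (2) we associate the relation

$$R_i=\{(x,\,A_ix+E_id):\ C_ix+F_id=0\}.$$

For a word $w=i_1\cdots i_\ell$ we set $R_w=R_{i_1}\cdots R_{i_\ell}$, the empty word giving the identity. The *rank of $w$* is the rank of $R_w$.

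A state sequence on an interval is a *hidden trajectory* if, for some switching signal $s$, it satisfies $(x(t),x(t+1))\in R_{s(t)}$ at all consecutive times. For a lossy plant, these are the state trajectories generated with $u=0$ and **at most one nonzero entry in each $y(t)$**. The *hidden behavior* $\mathcal H$ is the set of hidden trajectories defined on all of $\mathbb Z$. It is shift-invariant, but in general it is not a vector space.

**Proposition 2.** *System (2) admits a dead-beat UIO with settling time $W$ and delay $L$ if and only if the following holds:*

$$\mathrm H(W,L):\quad\text{every hidden trajectory on }[0,W+L+1]\text{ has }x(W)=0.$$

*Proof.* A hidden trajectory on $[0,W+L+1]$ extends to a trajectory of (2). On $[0,W+L]$ it produces the same data as the zero trajectory with the same switching signal. This proves necessity.

Conversely, let $\hat x(t)$ be the state at time $t$ of any trajectory compatible with the data on $[0,t+L]$. The difference between this trajectory and the true one is hidden on $[0,t+L+1]$. For $t\ge W$, apply $\mathrm H(W,L)$ on $[t-W,t+L+1]$. ∎

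Clearly $\mathrm H(W,L)$ is preserved when $W$ or $L$ increases. To bound both, define

$$\nu_0=1,\qquad \nu_{j+1}=(2M)^{\nu_j},\qquad \nu=\nu_n.\tag{3}$$

**Proposition 3.** *Suppose that no periodic switching signal carries a nonzero element of $\mathcal H$. Then every word of length $\nu$ has rank zero.*

*Proof.* We show by induction on $j\in[0,n]$ that all words of length $\nu_j$ have rank at most $n-j$. This is trivial for $j=0$. Assume it for some $j<n$, put $k=n-j$, and suppose that a word $w$ of length $\nu_{j+1}$ has rank at least $k$.

Since $\nu_{j+1}\ge\nu_j(M^{\nu_j}+1)$, two disjoint blocks of length $\nu_j$ in $w$ coincide. So $w$ contains a factor $aba$, where $a$ has length $\nu_j$. By (F1) and the induction hypothesis, both $a$ and $aba$ have rank $k$. Write $R_a=PQ$ as in (F2). Then

$$R_{aba}=P\,(QR_bP)\,Q.$$

By (F1) and (F3), $QR_bP$ is the graph of an invertible $k\times k$ matrix $\Omega$.

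Choose $\zeta_0\neq0$ and set $\zeta_l=\Omega^l\zeta_0$ for $l\in\mathbb Z$. There are states $x_l,x_l'$ such that

$$(\zeta_l,x_l)\in Q,\qquad (x_l,x'_l)\in R_b,\qquad (x'_l,\zeta_{l+1})\in P.$$

Hence $(x_l',x_{l+1})\in R_a$. Also $x'_l\ne0$, because $P$ is the graph of a linear map. Filling in the intermediate states gives a nonzero element of $\mathcal H$ whose switching signal repeats the word $ba$. This is a contradiction. ∎

**Theorem 4.** *For system (2), the following are equivalent.*

*(i) A dead-beat UIO exists for some delay.*

*(ii) $\mathcal H=\{0\}$.*

*(iii) No periodic switching signal carries a nonzero element of $\mathcal H$.*

*(iv) $\mathrm H(\nu,\nu-1)$ holds.*

*Moreover, $\mathrm H(W,L)$ implies $\mathrm H(\min\{W,\nu\},\min\{L,\nu-1\})$.*

*Proof.* The implications (iv) ⇒ (i) ⇒ (ii) follow from Proposition 2 and shift invariance, and (ii) ⇒ (iii) is trivial.

(iii) ⇒ (iv). Take a hidden trajectory on $[0,2\nu]$. By Proposition 3 and (F4), there is another one with the same switching word, the same $x(\nu)$, and $x(0)=x(2\nu)=0$. Extend it by zero to $\mathbb Z$, and extend the word periodically. Then (iii) gives $x(\nu)=0$.

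Finally, assume $\mathrm H(W,L)$, so that (iii) holds. Put $W'=\min\{W,\nu\}$ and $L'=\min\{L,\nu-1\}$, and take a hidden trajectory on $[0,W'+L'+1]$. If $W'<W$, use (F4) to make its first $\nu$ steps start from zero, and prepend $W-W'$ zeros. If $L'<L$, make its last $\nu$ steps end at zero, and append $L-L'$ zeros. Neither operation alters the state that was at time $W'$. That state vanishes by $\mathrm H(W,L)$. ∎

The number $\nu$ is enormous. Much smaller bounds hold if either the losses or the unknown inputs are absent. The first one is classical.

**Proposition 5.** *Suppose that a dead-beat UIO with delay $L$ exists.*

*(a) If $M=1$, then $\mathrm H(n,L)$ holds.*

*(b) For a lossy plant with $r=0$, $\mathrm H(n(n+1)/2,\,0)$ holds.*

*Proof.* (a) The subspaces $\operatorname{im}R_1^t$ decrease with $t$, and each determines the next. So they are constant from $t=n$ on. The state $x(n)$ of a hidden trajectory can therefore be given an arbitrarily long hidden past, and Proposition 2 applies.

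(b) Put $\mu=n(n+1)/2$. A trajectory $x(t)=A^tx(0)$ is hidden as long as $y_i(t)y_j(t)=0$ for all $i\ne j$. These products are linear functions of $x(t)x(t)^\top$, which evolves linearly in the $\mu$-dimensional space of symmetric matrices. By the Cayley–Hamilton theorem, if they vanish on $[0,\mu-1]$ they vanish forever. Proposition 2 then gives $x(t)=0$ for large $t$. Hence $A^nx(0)=0$, and so $x(\mu)=0$. ∎

## V. Programs in the hidden trajectories of a lossy plant

When losses and unknown inputs are both present, hidden trajectories can carry out computations.

**Definition 6.** A *program* is a finite directed multigraph in which each node $q$ carries a space $\mathbb R^{n_q}$. Each arc $e$ leaving $q$ carries an *instruction* $(G_e,H_e)$, a pair of integer matrices, where $G_e$ has at most $n_q$ rows. The instruction is applicable to $v\in\mathbb R^{n_q}$ if $G_ev=0$, and it then returns the vector $H_ev$ at the head of $e$. It is *injective* if $\ker G_e\cap\ker H_e=\{0\}$.

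A *run* is a walk together with **nonzero** real vectors $v_0,v_1,\dots$, each obtained from the previous one by the instruction on the arc traversed. It may start at any node, with any nonzero vector. Its length is its number of arcs. The *depth* of the program is the supremum of the lengths of its runs. Its *size* is $S=\sum_qn_q+\sum_en_{\mathrm{tail}(e)}$.

**Proposition 7.** *From a program of size $S$ one can construct, in polynomial time, an integer $K\ge1$ and a lossy plant with $m=0$, $n=O(S^3)$, $p=O(S^2)$ and $r\le S$. The entries of its matrices are $0$, $\pm1$ or entries of the program, and the following hold.*

*(a) If the depth is finite, the plant admits a dead-beat UIO with delay $0$.*

*(b) For every run $v_0,v_1,\dots$ of length $\ell\le\infty$, there is a hidden trajectory of $K\ell$ steps with $\|x(0)\|=\|v_0\|$ and $\|x(t)\|\ge\|v_{\lfloor t/K\rfloor}\|$.*

*Proof.* Let $z=(X,\xi)\in\mathbb R^S$, where $X$ has a block $X_q\in\mathbb R^{n_q}$ for each node, and $\xi$ has a block $\xi_e\in\mathbb R^{n_{\mathrm{tail}(e)}}$ for each arc. We process $z$ through the following $K=O(S^2)$ stages, in order. Entries that are not mentioned are left unchanged.

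1. *Choice stages*, one for each entry $\xi_{e,j}$ of $\xi$. The stage has its own scalar unknown input $d_{e,j}$. It emits the two outputs $d_{e,j}$ and $d_{e,j}-X_{\mathrm{tail}(e),j}$, and overwrites $\xi_{e,j}$ with $d_{e,j}$.
2. *Exclusion stages*, one for each pair of entries $\xi_{e,j}$, $\xi_{e',j'}$ with $e\ne e'$. The stage emits these two entries.
3. *One final stage.* It emits **two copies** of each entry of the vectors $X_q-\sum_{\mathrm{tail}(e)=q}\xi_e$ and $G_e\xi_e$. It replaces each $X_q$ with $\sum_{\mathrm{head}(e)=q}H_e\xi_e$, and $\xi$ with $0$.

The state of the plant is $x=(z_1,\dots,z_K)$. At every time $t$, stage $\tau$ processes $z_\tau(t)$ and writes the result into $z_{\tau+1}(t+1)$, with indices modulo $K$. The vector $y(t)$ collects the outputs of all stages. This is an LTI plant of the form (1). Each trajectory splits into $K$ *threads* $t\mapsto z_{\tau+t}(t)$, which evolve independently and cycle through the stages.

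(a) Let $\delta$ be the depth, and consider one thread of a hidden trajectory. At each time it emits at most one nonzero output. So, in a complete pass through stages $1,\dots,K$, the exclusion stages force at most one block $\xi_e$ to be nonzero. The outputs of the final stage all vanish, because each appears twice.

There are thus two cases. If $\xi=0$, then $X$ is zero before and after the pass. Otherwise $\xi_e\neq0$ for exactly one arc $e$, and $G_e\xi_e=0$. Before the pass $X$ consists of the single block $\xi_e$ at the tail of $e$, and after it of the single block $H_e\xi_e$ at the head of $e$.

The successive values of $X$ therefore form a run for as long as they are nonzero. After at most $\delta+1$ complete passes the thread has $z=0$. It then stays at zero: the two outputs of each choice stage both equal $d_{e,j}$, so $d_{e,j}=0$. Every thread begins a pass within $K-1$ steps. Hence $\mathrm H(K(\delta+2),0)$ holds.

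(b) Start one thread at stage 1, with $\xi=0$ and with $v_0$ as the only nonzero block of $X$. Keep the other threads and their inputs at zero. In each pass, choose $d_{e,j}=X_{\mathrm{tail}(e),j}$ if $e$ is the next arc of the run, and $d_{e,j}=0$ otherwise. Then each $y(t)$ has at most one nonzero entry, and $X$ follows the run. ∎

We next build a loop that can be repeated a huge number of times, but not forever. Its counter $j$ is stored as a pair $(v,jv)$, where $v$ is the whole data vector. The counter is therefore meaningful whenever the data are nonzero. A shorter loop certifies that $j$ lies in range, by regenerating it from binary digits. Define

$$N_0=1,\qquad N_{k+1}=2^{N_k+1}-2,$$

so that $N_k\ge\mathrm{tow}(k)$.

**Proposition 8.** *Let $\mathcal J$ be a finite nonempty set of injective instructions from a space $V$ to itself. For each $k\ge0$ one can construct a program $\mathcal P_k(\mathcal J)$, with injective instructions and size $O(3^k|\mathcal J|\dim V)$, that has the following properties.*

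*(a) Its depth is finite.*

*(b) It has nodes $\mathsf{in}$ and $\mathsf{out}$ carrying $V$. A run from $(\mathsf{in},v)$ to $(\mathsf{out},v')$ exists if and only if $v\ne0$ and $v'$ is obtained from $v$ by at most $N_k$ instructions of $\mathcal J$.*

*Proof.* The program $\mathcal P_0(\mathcal J)$ has one arc from $\mathsf{in}$ to $\mathsf{out}$ for each element of $\mathcal J$, and one for the identity.

To build $\mathcal P_{k+1}(\mathcal J)$, take the *inner program* $\mathcal P_k(\{J'_0,J'_1\})$ on $V^3$, where

$$J'_b(v,c,a)=(v,\,c,\,2a+bv).$$

Call its terminal nodes $\mathsf{in}'$ and $\mathsf{out}'$. Add nodes $\mathsf{in}$ and $\mathsf{out}$ carrying $V$, a node $\mathsf{loop}$ carrying $V^2$, and the following arcs.

| | Arc | Test | Action |
|---|---|---|---|
| 1 | $\mathsf{in}\to\mathsf{in}'$ | none | $v\mapsto(v,0,v)$ |
| 2 | $\mathsf{loop}\to\mathsf{in}'$, for each $J\in\mathcal J$ | $J$ is applicable to $v$ and to $c$ | $(v,c)\mapsto(Jv,Jc,Jv)$ |
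| 3 | $\mathsf{out}'\to\mathsf{loop}$ | $c=0$ | $(v,c,a)\mapsto(v,a)$ |
| 4 | $\mathsf{out}'\to\mathsf{loop}$ | $c=a+v$ | $(v,c,a)\mapsto(v,a)$ |
| 5 | $\mathsf{loop}\to\mathsf{out}$ | $c=v$ | $(v,c)\mapsto v$ |

All these instructions are injective. The dimension triples at each level of nesting, which gives the size bound.

By induction, a passage through the inner program turns $(v,c,v)$ into $(v,c,jv)$. The possible values of $j$ are the positive integers with at most $N_k$ binary digits after the leading one, that is, $j\in[1,N_{k+1}+1]$. So, after arc 1 or 2, the next visit to $\mathsf{loop}$ has the form $(v,jv)$, with $v\ne0$ and $j$ in this range. After arc 1, every such $j$ can be reached through arc 3.

From $(v,jv)$, arc 2 and the inner program lead to $(Jv,\,jJv,\,j'Jv)$, where $Jv\ne0$. Arc 3 is not applicable. Arc 4 is applicable exactly when $j'=j-1$, which can be arranged exactly when $j\geq2$. Thus each further round applies one instruction of $\mathcal J$ and lowers $j$ by one. Arc 5 is applicable exactly when $j=1$. This proves (b).

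In any run, the vector has the form $(v,jv)$ from the second visit to $\mathsf{loop}$ onwards. So there are at most $N_{k+1}+2$ visits. Since the inner program has finite depth, (a) follows. ∎

Proposition 8 suffices for the complexity bounds, but its size is exponential in $k$. To reduce the size we attach the counter to only ten linear combinations of the data. These may all vanish, and then the counter is lost. Rescaling the data at every round ensures that this happens only a bounded number of times.

**Proposition 9.** *For every $k\ge1$ there is a program of size $O(k^2)$, with entries of magnitude $O(k)$ and finite depth, that has a run of length at least $\mathrm{tow}(k)$ starting from a canonical vector.*

*Proof.* At level $i\in[0,k]$ the data form a matrix $Z\in\mathbb R^{10(i+1)\times5}$, viewed as a stack of $10\times5$ blocks. For $b\in\{0,1\}$, let $\Gamma_b$ act on the columns of a block by

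$$[h,c,g,a,a']\ \mapsto\ [h,\ c,\ g,\ 2a+bh,\ 2a'+bg].$$

This is right multiplication by an invertible matrix. Let $\Theta=\operatorname{diag}(1,2,3,\dots)$, of the size required by the context. Left multiplication by $\Theta$ commutes with $\Gamma_b$. We use two more linear maps:

- $\Psi_b(Z)$ applies $\Gamma_b$ to the last block of $Z$, and then multiplies the whole matrix by $\Theta$;
- $\Lambda(Z)\in\mathbb R^{10}$ lists the five column sums of the last block and the five column sums of the remaining rows.

For $i=k,k-1,\dots,0$ we construct a program $\mathcal Q_i$, with nodes $\mathsf{in}$ and $\mathsf{out}$ carrying level-$i$ data, such that:

**(Q1)** Its depth is finite.

**(Q2)** A run of length $\ell$ from $\mathsf{in}$ to $\mathsf{out}$ applies a sequence of at most $\ell$ maps $\Gamma_b$ to the last block, and multiplies the matrix by $\Theta^\eta$ for some integer $\eta\ge0$.

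**(Q3)** From every $Z\ne0$, every sequence of at most $\mathrm{tow}(k-i)$ maps $\Gamma_b$ is realized in this way by some run.

The program $\mathcal Q_k$ has three arcs from $\mathsf{in}$ to $\mathsf{out}$, carrying the identity, $\Psi_0$ and $\Psi_1$.

For $i<k$, take $\mathcal Q_{i+1}$, with terminal nodes $\mathsf{in}'$ and $\mathsf{out}'$. Add nodes $\mathsf{in}$ and $\mathsf{out}$, and a node $\mathsf{loop}$ carrying triples $(Z,h,c)$ with $h,c\in\mathbb R^{10}$. Add the following arcs, where a semicolon denotes stacking.

| Arc | Test | Action |
|---|---|---|
| $\mathsf{in}\to\mathsf{loop}$ | none | $Z\mapsto(Z,0,0)$ |
| $\mathsf{loop}\to\mathsf{in}'$, for $b=0,1$ | none | $(Z,h,c)\mapsto(\Psi_b(Z);[h,c,g,h,g])$, with $g=\Lambda(\Psi_b(Z))$ |
| $\mathsf{out}'\to\mathsf{loop}$ | $c=a+h$ | $(Z;[h,c,g,a,a'])\mapsto(Z,g,a')$ |
| $\mathsf{loop}\to\mathsf{out}$ | none | $(Z,h,c)\mapsto Z$ |

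Consider a *round* from $\mathsf{loop}$ to $\mathsf{loop}$ that starts at $(Z,h,c)$. By (Q2) for $\mathcal Q_{i+1}$, it reaches $\mathsf{out}'$ with

$$\big(\Theta^\eta\Psi_b(Z);\ \Delta\,[h,c,g,jh,jg]\big),$$

where $\Delta$ is an invertible diagonal matrix and $j$ is a positive integer, the *value* of the round. By (Q1) and (Q2), $j\le j_{\max}$ for a constant $j_{\max}$ depending only on $\mathcal Q_{i+1}$. By (Q3), if $Z\ne0$ every $j\in[1,\mathrm{tow}(k-i)]$ can be produced. The test at $\mathsf{out}'$ and the result of the round are

$$c=(j+1)h,\qquad\big(\Theta^\eta\Psi_b(Z),\ \Delta g,\ j\Delta g\big).\tag{4}$$

This gives (Q2) for $\mathcal Q_i$. For (Q3), a sequence of $\ell$ maps is realized by rounds with values $\ell,\ell-1,\dots,1$. The first test holds because $h=c=0$, and the others hold by (4).

For (Q1) it suffices to bound the number of rounds after the first visit $(Z,h,c)$ to $\mathsf{loop}$. If $Z=0$, then $g=0$ and the first round would end at the zero vector, which is not allowed in a run.

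Let $Z\ne0$. Since the $\Gamma_b$ are invertible, the vector $g$ of the $l$-th round vanishes if and only if $\Lambda(\Theta^{\eta_l}Z)=0$, where $\eta_1<\eta_2<\cdots$ are the accumulated exponents. Some entry of $\Lambda(\Theta^\eta Z)$ is a sum $\sum_\rho\gamma_\rho\,\rho^{\eta}$ with at most $10(i+1)$ terms, distinct positive bases $\rho$, and coefficients that are not all zero. By Rolle's theorem, such a sum has fewer than $10(i+1)$ real zeros $\eta$. So $g=0$ in fewer than $10(i+1)$ rounds.

If $g\ne0$ in a round of value $j$, then (4) forces the next round to have value $j-1$. Hence there are at most $10(i+1)j_{\max}$ rounds, and (Q1) follows.

Each level adds a bounded number of nodes and arcs, with dimensions and entries of order $k$. So $\mathcal Q_0$ has size $O(k^2)$, and (Q3) provides the required run. ∎

## VI. Settling time and complexity

Propositions 7 and 9 show that a tower such as (3) cannot be avoided.

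**Theorem 10.** *For every $k\ge1$ there is a lossy plant, with $n=O(k^6)$, $p=O(k^4)$ and integer entries of magnitude $O(k)$, that has the following properties.*

*(i) It admits a dead-beat UIO with delay $0$.*

*(ii) For every estimator with delay $L$ and every $t$ with $t+L<\mathrm{tow}(k)$, some trajectory with $\|x(0)\|=1$ has $\|x(t)-\hat x(t)\|\ge1$.*

*In particular, every dead-beat UIO for this plant has $W+L\ge\mathrm{tow}(k)$.*

*Proof.* Apply Proposition 7 to the program of Proposition 9. Part (a) gives (i). The long run consists of nonzero integer vectors. So part (b) gives a hidden trajectory on $[0,\mathrm{tow}(k)]$ with $\|x(0)\|=1$ and $\|x(t)\|\ge1$ throughout. With the same losses, this trajectory and its negative produce the same data on $[0,\mathrm{tow}(k)-1]$. Their common estimate at time $t$ is at distance at least $1$ from one of $\pm x(t)$. ∎

We can now determine the complexity of Problem 1.

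**Theorem 11.** *Let the system matrices be rational, and let the delay be either prescribed or free.*

*(i) Existence of a dead-beat UIO is TOWER-complete, both for switched systems (2) and for lossy plants.*

*(ii) Existence of a UIO is TOWER-hard, already for lossy plants.*

*Proof.* *Upper bound.* By Theorem 4, a dead-beat UIO with delay $L$ exists if and only if $\mathrm H(\nu,\min\{L,\nu-1\})$ holds. If the delay is free, take $L=\nu-1$. The condition amounts to at most $M^{2\nu}$ problems of linear algebra, one per switching word, each of size polynomial in $\nu$ and in the input length. Induction on (3) gives $\nu\le\mathrm{tow}(2M+3n)$. So the problem is in TOWER.

*Lower bound.* Fix a language in TOWER, decided by a Turing machine in time $\mathrm{tow}(f(|\omega|))$ on input $\omega$, with $f$ elementary. The standard reduction to Post's correspondence problem [22, Section 5.2] produces finitely many pairs of words $(\alpha_i,\beta_i)$, which we recode over the alphabet $\{1,2\}$. The machine accepts $\omega$ if and only if there is a *match*

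$$\alpha_{i_1}\cdots\alpha_{i_\ell}=\beta_{i_1}\cdots\beta_{i_\ell},\qquad\ell\ge1.$$

If it accepts, the match that spells out its computation has $\ell$ polynomial in $|\omega|$ and in the running time. So we can compute a number $k$, elementary in $|\omega|$, such that a match with $\ell\le N_k$ exists whenever $\omega$ is accepted.

Let $[\alpha]$ be the value of the word $\alpha$ in base 3. This value determines $\alpha$, because the digit $0$ is not used. Consider the invertible integer matrices

$$J_i(h,a,b)=\big(h,\ 3^{|\alpha_i|}a+[\alpha_i]h,\ 3^{|\beta_i|}b+[\beta_i]h\big),\qquad \tilde J_i=(\det J_i)J_i^{-1}.$$

Form a program from $\mathcal P=\mathcal P_k(\{J_i\})$, from $\tilde{\mathcal P}=\mathcal P_k(\{\tilde J_i\})$, and from a node $\mathsf{start}$ carrying $\mathbb R$. Join them by the following injective instructions:

- from $\mathsf{start}$ to the node $\mathsf{in}$ of $\mathcal P$, the maps $h\mapsto J_i(h,0,0)$, one for each $i$;
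- from the node $\mathsf{out}$ of $\mathcal P$ to the node $\mathsf{in}$ of $\tilde{\mathcal P}$, the identity, with the test $a=b$;
- from the node $\mathsf{out}$ of $\tilde{\mathcal P}$ to $\mathsf{start}$, the map $(h,a,b)\mapsto h$, with the test $a=b=0$.

Convert this program into a lossy plant by Proposition 7. The whole construction takes elementary time.

Suppose that $\omega$ is rejected. A run that leaves $\mathsf{start}$ has $h\ne0$. Since there is no match, it cannot pass the test $a=b$. So every run visits $\mathsf{start}$ at most once. As $\mathcal P$ and $\tilde{\mathcal P}$ have finite depth, so does the whole program. The plant then admits a dead-beat UIO with delay $0$, and hence with every delay.

Suppose that $\omega$ is accepted. Starting from $h=1$, follow a match with $\ell\le N_k$, pass the test $a=b$, and apply $\tilde J_{i_\ell},\dots,\tilde J_{i_1}$ in this order. The run returns to $\mathsf{start}$ with a positive integer, and can be repeated forever. Proposition 7(b) gives a hidden trajectory on $\mathbb Z_+$ with $\|x(t)\|\ge1$ for all $t$. It produces the same data as the zero trajectory. So no UIO exists, whatever the delay. This proves both hardness claims. ∎

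The same construction settles a question in which no unknown input appears. A family of pairs $(A_i,C_i)$ is *pathwise observable* [9] if, for some $\ell$, the first $\ell$ outputs determine $x(0)$ along every known switching signal. This is condition $\mathrm H(0,\ell-1)$ for (2) with $r=0$.

**Corollary 12.** *Pathwise observability of rational pairs $(A_i,C_i)$ is TOWER-complete. It remains so for two modes with $A_1$ and $A_2$ invertible.*

*Proof.* By Theorem 4 it suffices to test $\mathrm H(0,\nu-1)$, so the problem is in TOWER.

For hardness, take the program in the proof of Theorem 11, whose instructions are injective. Replace each node with a binary in-tree followed by a binary out-tree, with identity instructions. All in-degrees and out-degrees are then at most two, and finiteness of the depth is unaffected. A bipartite multigraph of maximum degree two is a union of paths and even cycles. So we can color the arcs with two colors in such a way that arcs of equal color share neither their tail nor their head.

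Take $x=(X_q)_q$ as the state. Let $C_ix$ list $G_eX_q$ for each node $q$ with an outgoing arc $e$ of color $i$, and $X_q$ itself for every other node, padded with zeros if necessary. On $\ker C_i$, let $A_i$ move each block along its arc of color $i$. This map is injective, so it extends to an invertible rational matrix.

Along a hidden trajectory each nonzero block follows a run, and every run gives a hidden trajectory. So the system is pathwise observable if and only if the depth is finite. ∎

Suppose next that no sample of (1) is lost, but that at each time one entry of $y(t)$ may be replaced with an arbitrary value. Its position is unknown and may change with time. We call this *one moving attack*.

**Corollary 13.** *For rational plants (1) under one moving attack, existence of a dead-beat estimator is TOWER-complete.*

*Proof.* Two trajectories with the same $u$ can produce the same corrupted data if and only if their outputs differ in at most two entries at each time. Arguing as in Proposition 2, a dead-beat estimator exists if and only if one exists for the switched system in which any two known entries are deleted. So the problem is in TOWER.

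For hardness, duplicate every output of a lossy plant. The vector $(y,y)$ has at most two nonzero entries if and only if $y$ has at most one. ∎

## VII. Data-driven approach

As in [7], suppose that the matrices in (1) are unknown, and that a noise-free state/input/output trajectory has been recorded offline on $[0,T-1]$, without losses. Let the columns of $X_p$, $U_p$, $Y_p$ and $D_p$ be the samples of $x$, $u$, $y$ and $d$ on $[0,T-2]$. Let those of $X_f$ be the samples of $x$ on $[1,T-1]$. The matrix $D_p$ is not available. We use the following condition, which is implied by the one in [7].

**Assumption.** The matrix $[X_p^\top\ \ U_p^\top\ \ D_p^\top]^\top$ has full row rank.

Starting from $\mathcal X(0)=\mathbb R^n$, consider the online recursion

$$\begin{aligned}\mathcal G(t)&=\{g:\ X_pg\in\mathcal X(t),\ \ U_pg=u(t),\ \ \Pi_{s(t)}Y_pg=\Pi_{s(t)}y(t)\},\\ \hat x(t)&\in X_p\,\mathcal G(t),\qquad \mathcal X(t+1)=X_f\,\mathcal G(t).\end{aligned}\tag{5}$$

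It stores one affine subspace of $\mathbb R^n$ and solves one linear system per step.

**Theorem 14.** *Under the Assumption, the following hold.*

*(i) If the lossy plant admits a dead-beat UIO with delay $0$, then (5) is one, and it has the least possible settling time among them.*

*(ii) Deciding from rational data $(X_p,X_f,U_p,Y_p)$ whether such a UIO exists is TOWER-complete. Hardness persists for $T=2(n+m+r)$.*

*Proof.* By the Assumption, every triple $(x,u,d)$ equals $(X_pg,U_pg,D_pg)$ for some $g$. Hence the vectors $(X_pg,X_fg,U_pg,Y_pg)$ are exactly the transitions $(x(t),x(t+1),u(t),y(t))$ allowed by (1).

(i) By induction, $X_p\mathcal G(t)$ is the set of states at time $t$ that are compatible with the online data on $[0,t]$. By the proof of Proposition 2, it equals $\{x(t)\}$ for all $t\ge W$ whenever $\mathrm H(W,0)$ holds.

(ii) The data determine the relations

$$R_i=\{(X_pg,X_fg):\ U_pg=0,\ \Pi_iY_pg=0\}.$$

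So the test of Theorem 11 applies.

For hardness, give the plant in the proof of Theorem 11 a known input, with $B=I_n$ and $D=0$. This does not change the relations $R_i$. At the even times, let $(x,u,d)$ run through the canonical basis of $\mathbb R^{n+m+r}$. At the odd times, set $d=0$ and choose $u$ so as to reach the next required state. The resulting data satisfy the Assumption and are computable in polynomial time. ∎

Thus a short experiment can contain all the information needed, and the fastest observer is simple to run. The non-elementary cost lies in certifying that it settles.

## VIII. Examples

**Example 15.** The mechanism behind Section V is visible in a plant with $n=2$, $m=0$, $r=3$, $E=0$ and

$$A=\begin{bmatrix}1&0\\1&1\end{bmatrix},\qquad C=\begin{bmatrix}2&-1\\-1&1\\0&0\\0&0\\0&0\end{bmatrix},\qquad F=\begin{bmatrix}1&2&3\\-2&-3&-4\\1&0&0\\0&1&0\\0&0&1\end{bmatrix}.$$

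The matrix $[C\ \ F]$ is invertible, and one checks that $x_1=\sum_iy_i$ and $x_2=\sum_ii\,y_i$. Without losses, the state is therefore recovered at once.

The output is a multiple of $e_i$, for a suitable $d$, exactly when $x$ is a multiple of $(1,i)$. So $R_i$ is spanned by the pair $\big((1,i),(1,i+1)\big)$, and the ratio $x_2/x_1$ acts as a counter. The longest nonzero hidden trajectories are the multiples of $(1,1),(1,2),\dots,(1,6)$, obtained by losing samples $1,\dots,5$ in turn.

The least settling time with delay $0$ is thus $5$. It already exceeds the bounds $2$ and $3$ that Proposition 5 gives when only one of the two effects is present.

**Example 16.** Take the program $\mathcal P_4(\{\mathrm{id}\})$ on $V=\mathbb R$. Its node dimensions add up to $4(1+3+9+27)+2\cdot81=322$, and it has 26 arcs. The numbers $N_0,\dots,N_4$ are $1,\ 2,\ 6,\ 126,\ 2^{127}-2$.

Assign one mode to each arc, and define $(A_i,C_i)$ as in the proof of Corollary 12. The result is a pathwise observable system with 322 states and 26 modes. Yet some nonzero initial state, under some switching signal, produces zero output for more than $10^{38}$ steps.

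## IX. Conclusions

For switched linear systems with unknown inputs and known mode, a dead-beat UIO with some delay exists exactly when the hidden behavior is trivial, and this can be decided. The decision problem is TOWER-complete, already for an LTI plant that loses one sample per step, and whether the plant is given by a model or by data. For such plants, the non-elementary settling times require both the losses and the unknown inputs.

These are worst-case results, proved on highly structured plants. They show that any existence test of elementary cost must either be conservative or restrict the class of plants. Two questions remain open here. The height of the worst-case tower has been located only between the orders $n^{1/6}$ and $n$. For asymptotic UIOs we have proved hardness, but not decidability.
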